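\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\BN}{\mathcal{B}_N}

\begin{document}
\begin{frontmatter}

\title{Sharp consistency conditions and minimax regret for bilevel decision-making with contextual information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the bilevel estimator that Mu\~noz, Pineda and Morales proposed for a strategic producer. They proved its consistency for a single product and a compact parameter set. We consider $n$ products, $p$ features, $N$ observations and any compact convex feasible region. If $n\le2$, or if the region is a polytope, the estimator is strongly consistent with no bound on the parameters and no moment condition on the features. For $n\ge3$ this is false in general: with in-sample predictions capped at $M_N$, consistency holds for every region if and only if $\log M_N=o(N)$. Under sub-Gaussian noise, we also determine the worst-case minimax regret up to universal constants. For $p\ge2$, $N\ge np$ and a cap $M\ge1$, it is $\min\{1,(np/N)\log(eLN/(np))\}$, where $L=1$ if $n\le2$ and $L=M$ if $n\ge3$. The bilevel estimator attains this rate.
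\end{abstract}

\end{frontmatter}

\section{Introduction}

Many operational decisions are taken after some side information has been observed. A power producer, for instance, sees a wind forecast before submitting an offer. One way to use this information is to predict the uncertain parameters and pass the prediction to a deterministic optimization model. If the predictor is trained on the cost of the resulting decisions, training becomes a \emph{bilevel program}. This idea has been used in inventory control \cite{Donti}, routing \cite{EG}, reserve sizing \cite{Garcia} and strategic offering \cite{MPM}; see \cite{Sadana} for a survey.

Mu\~noz, Pineda and Morales \cite[Proposition~1]{MPM} support the approach with a consistency result for a producer who chooses one quantity in an interval. The result requires a compact parameter set and gives no rate. Their general formulation has no such restriction, although their big-M reformulation implicitly bounds the predictions. In this paper, we determine when a bound is needed, how fast it may grow, and what it costs in a finite sample. The answers change between two and three decision variables.

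The paper makes three contributions:
\begin{itemize}
\item[-] On the asymptotic side, Section~\ref{sec:cons} proves strong consistency over the whole parameter space for every planar convex region and every polytope. Only first moments of the cost coefficients are needed.
\item[-] For general convex regions in dimension three or more, the same section gives the exact condition that replaces compactness: the bound on the predictions must grow subexponentially with the sample size.
\item[-] On the finite-sample side, Section~\ref{sec:rate} gives a regret bound for the bilevel estimator and a matching lower bound for all data-driven methods. They agree in the sample size, both dimensions and the prediction bound, logarithms included.
\end{itemize}

Section~\ref{sec:frame} sets out the model, Section~\ref{sec:app} specializes the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

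\section{Mathematical framework and related work}\label{sec:frame}

A producer observes a context $X\in\R^p$ and chooses quantities $q$ in a nonempty compact convex set $Q\subset\R^n$. Her net cost is
\[
f(q;Y)=\tfrac{\beta}{2}|q|^2-\alpha^Tq,\qquad Y=(\alpha,\beta)\in\R^n\times(0,\infty).
\]
We assume $\E|Y|<\infty$ throughout. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will denote the Frobenius norm. Given i.i.d.\ observations $(x_i,y_i)$, $i\le N$, and a possibly data-dependent search set $\mathcal W_N\subseteq\R^{n\times p}$, she solves
\begin{subequations}\label{eq:BL}
\begin{align}
\min_{W\in\mathcal W_N;\ \hat q_i}\enskip&\frac1N\sum_{i=1}^N f(\hat q_i;y_i)\\
\text{s.t.}\enskip&\hat q_i\in\arg\min_{q\in Q}\ \tfrac12|q|^2-(Wx_i)^Tq,\quad\forall i\le N.
\end{align}
\end{subequations}
The problem in \cite[Proposition~1]{MPM} is the case $n=1$, with $\alpha=\alpha'$, $\beta=2\beta'$ and $W=w_\gamma^T/2$ in the notation used there.

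The lower level returns $\hat q_i=\Pi(Wx_i)$, where $\Pi$ is the Euclidean projection onto $Q$. This map is 1-Lipschitz, and a point $v\in Q$ equals $\Pi(u)$ if and only if
\begin{equation}\label{eq:VI}
(u-v)^T(q-v)\le0,\quad\forall q\in Q.
\end{equation}
Consequently,
\begin{equation}\label{eq:pyth}
|q-u|^2-|\Pi(u)-u|^2\ge|q-\Pi(u)|^2,\quad\forall q\in Q.
\end{equation}
Write $J_N(W)=\frac1N\sum_if(\Pi(Wx_i);y_i)$ and $J(W)=\E f(\Pi(WX);Y)$. A \emph{bilevel estimator} is any measurable sequence $\hat W_N\in\mathcal W_N$ such that $J_N(\hat W_N)\le\inf_{\mathcal W_N}J_N+\eta_N$, where the optimality gaps $\eta_N$ tend to zero almost surely.

Let $\bar y(x)=(\bar\alpha(x),\bar\beta(x))=\E[Y\mid X=x]$. The best decision in context $x$ is $q^*(x)=\Pi(\bar\alpha(x)/\bar\beta(x))$. By \eqref{eq:pyth}, every $q\in Q$ satisfies
\begin{equation}\label{eq:growth}
r(q,x):=f(q;\bar y(x))-f(q^*(x);\bar y(x))\ge\tfrac12\bar\beta(x)\,|q-q^*(x)|^2.
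\end{equation}
The \emph{regret} of a decision rule $q(\cdot)$ is $\Reg(q)=\E\,r(q(X),X)$, where $X$ is a fresh context. We write $\Reg(W)$ for the regret of $x\mapsto\Pi(Wx)$. Our modeling assumption is:
\begin{itemize}
\item[(A)] There is a matrix $A$ such that $q^*(X)=\Pi(AX)$ almost surely.
\end{itemize}
Under (A), $\Reg(W)=J(W)-J(A)$. We call $A$ \emph{identifiable} if it is the only matrix satisfying (A). By Proposition~\ref{prop:sep}, the following condition is sufficient:
\begin{itemize}
\item[(I)] $\mathbb P(v^TX\ne0,\ AX\in\operatorname{int}Q)>0$ for every nonzero $v\in\R^p$.
\end{itemize}

We measure the size of the search set through
\[
\BN(M)=\{W:\ |Wx_i|\le M,\ \forall i\le N\},\qquad M\in[1,\infty].
\]
Such a restriction arises in the big-M reformulation of \cite{MPM}. Indeed, lower-level stationarity expresses $Wx_i-\hat q_i$ as a combination of constraint gradients, so a bound on the multipliers is a bound on $|Wx_i|$.

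Next, we review the known guarantees. The proof in \cite{MPM} applies sample average approximation theory \cite{Shapiro} on a compact set. Dias Garcia et al.\ \cite{Garcia} extend that theory to ergodic data and prove convergence for linear programs with uncertain right-hand sides. Qi, Grigas and Shen \cite{Qi} prove consistency and Rademacher bounds for convex costs over a compact hypothesis class. For a fixed model under regularity conditions, Elmachtoub et al.\ \cite{ELZZ,ELLZ} obtain the limit law of the regret and finite-sample refinements of it.

A second line of work treats linear objectives. For polytopes, El Balghiti et al.\ \cite{EB} give bounds of order $N^{-1/2}$, up to logarithms, with unrestricted linear predictors. They also state a bound for arbitrary convex regions, which we do not use (see Remark~\ref{rem:EB}). Faster rates are known under a margin condition \cite{HKM} and, for a surrogate loss, on strongly convex level sets \cite{WanLiu}.

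Finally, the case $n=1$ is close to regression with truncated linear functions. There, upper bounds of order $p\log N/N$ follow from classical Vapnik--Chervonenkis arguments \cite{GKKW} (see also \cite{MVZ}), and we claim no novelty for that order.

Our results relate to this literature as follows:
\begin{itemize}
\item[-] In contrast to \cite{MPM,Qi}, we do not assume compactness, and we show exactly how far it can be relaxed.
\item[-] In contrast to \cite{ELZZ,ELLZ,HKM}, our fast rate is uniform over all feature distributions and needs no differentiability or margin condition.
\item[-] Beyond the scalar theory, we treat coupled vector decisions and prove matching lower bounds.
\end{itemize}

\section{Statistical guarantees}

From now on $d=np$, and $c,C$ denote positive universal constants that may change from line to line.

\subsection{Asymptotic consistency}\label{sec:cons}

\begin{thm}\label{thm:cons}
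Assume (A), and that almost surely $A\in\mathcal W_N$ for all large $N$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $n\le2$;
\item[(ii)] $Q$ is a polytope;
\item[(iii)] $\mathcal W_N\subseteq\BN(M_N)$, where $M_N\ge1$ may be random and $(\log M_N)/N\to0$ almost surely.
\end{itemize}
Then every bilevel estimator satisfies $\Reg(\hat W_N)\to0$ almost surely. If $A$ is identifiable, then $\hat W_N\to A$ almost surely.
\end{thm}

Cases (i) and (ii) allow $\mathcal W_N=\R^{n\times p}$. Neither the dimension in (i) nor the growth rate in (iii) can be improved, even for a linear model with bounded independent noise.

\begin{thm}\label{thm:fail}
Let $n\ge3$ and $p\ge2$. There is a compact convex set $Q\subset\R^n$ with the following property. Let $M_N\in[1,\infty]$ be any deterministic sequence with $\limsup_N(\log M_N)/N>0$. Then there is a law of $(X,Y)$ with bounded support such that:
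\begin{itemize}
\item[(i)] $\beta=1$ and $\alpha=AX+\xi$, where $\xi$ is centered and independent of $X$, and $A=0$ satisfies (A) and (I);
\item[(ii)] every bilevel estimator over $\BN(M_N)$ satisfies, almost surely,
\[
\limsup_N\|\hat W_N\|=\infty\quad\text{and}\quad\limsup_N\Reg(\hat W_N)>0.
\]
\end{itemize}
If $M_N=\infty$ for all $N$, both conclusions in (ii) hold with $\liminf$.
\end{thm}

\subsection{Finite-sample regret}\label{sec:rate}

We choose units so that $Q$ lies in the unit ball, and we add a tail condition:
\begin{itemize}
\item[(B)] There are $b,B,\sigma>0$ such that, almost surely, $\bar\beta(X)\ge b$, $|\bar y(X)|\le B$ and $\E[e^{v^T(Y-\bar y(X))}\mid X]\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^{n+1}$.
\end{itemize}
Let $F$ be the number of nonempty faces of $Q$, including $Q$ itself, if $Q$ is a polytope. Let $F=\infty$ otherwise. Define
\begin{equation}\label{eq:Lambda}
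\Lambda=1\ \text{ if }n\le2,\qquad\Lambda=\min\{M,F\}\ \text{ if }n\ge3.
\end{equation}

\begin{thm}\label{thm:upper}
Let $Q$ lie in the unit ball, and assume (A) and (B). Let $N\ge d$ and $t>0$, and let $M\in[1,\infty]$ be such that $\Lambda<\infty$. With probability at least $1-5e^{-t}$, every $W\in\BN(M)$ satisfies
\[
\Reg(W)\le16\,\bigl(J_N(W)-J_N(A)\bigr)+C\Bigl(B+\frac{\sigma^2}{b}\Bigr)\frac{d\log(e\Lambda N/d)+t}{N}.
\]
\end{thm}

For a bilevel estimator with $A\in\mathcal W_N\subseteq\BN(M)$, the first term is at most $16\eta_N$. That term can also be dropped for any local solution whose in-sample cost does not exceed that of $A$.

Let $\mathcal P(Q,M)$ be the set of laws that satisfy (A) with $|AX|\le M$ almost surely, and (B) with $b=\sigma=1$ and $B=2$. Define
\[
\mathfrak M=\sup_Q\ \inf_{\hat q}\ \sup_{P\in\mathcal P(Q,M)}\E\,\Reg(\hat q).
\]
Here $Q$ ranges over the nonempty compact convex subsets of the unit ball of $\R^n$, and $\hat q$ over all $Q$-valued decision rules computed from $N$ observations.

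\begin{thm}\label{thm:minimax}
Let $n\ge1$, $p\ge2$, $N\ge np$ and $M\in[1,\infty]$. Up to universal constant factors,
\[
\mathfrak M\asymp
\begin{cases}
\dfrac{np}{N}\log\dfrac{eN}{np},&n\le2,\\[3mm]
\min\Bigl\{1,\ \dfrac{np}{N}\log\dfrac{eMN}{np}\Bigr\},&n\ge3.
\end{cases}
\]
Every bilevel estimator over $\BN(M)$ with $\eta_N\le np/N$ attains this order.
\end{thm}

The change at $n=3$ is geometric. In the plane, $O(1/\epsilon)$ lines cut out cells on which $\Pi$ varies by at most $\epsilon$, whatever $Q$ is. In three dimensions, the extreme points of one convex set can store all finite binary words. A predictor of size $e^{O(m)}$ can then select any word of length $m$ and use it to fit noise.

\section{Applications}\label{sec:app}

\subsection{Single-period producer problem}

Let $Q=[\underline q,\overline q]$. The model of \cite[Proposition~1]{MPM} gives $\bar\alpha(x)/\bar\beta(x)=a^Tx/2$, so (A) holds with $A=a^T/2$. Theorem~\ref{thm:cons} removes the compact parameter set, the condition on $\E[\alpha'x]$ and the independence of the noise. Moreover, (A) requires linearity only where $\underline q<Ax<\overline q$. Elsewhere, $\bar\alpha/\bar\beta$ need only reach the same capacity limit as $Ax$.

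Recovering $a$ itself requires identifiability, since two matrices satisfying (A) almost surely have the same in-sample cost. The proof in \cite{MPM} asks that the optimal quantity be interior with positive probability. That alone is not enough, as two identical features show, and (I) supplies the missing rank condition.

Suppose that (A), (B) and (I) hold, that $A\in\mathcal W_N$, and that $\eta_N=O(\log N/N)$. Theorem~\ref{thm:upper} with $t=2\log N$, the Borel--Cantelli lemma and Proposition~\ref{prop:sep} then give
\[
\Reg(\hat W_N)=O\Bigl(\frac{\log N}{N}\Bigr),\qquad
\|\hat W_N-A\|=O\Bigl(\sqrt{\frac{\log N}{N}}\Bigr)\qquad\text{almost surely.}
\]

\subsection{Producer problem with coupled decisions}

Capacity and ramping limits over $n$ periods define a polytope with at most $4n$ inequalities, so $F\le2^{4n}$. For fixed $b,B,\sigma$, the expected regret of an unrestricted minimizer of \eqref{eq:BL} is therefore $O\bigl(np\,[n+\log(N/(np))]/N\bigr)$.

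For a general convex region, a cap is needed but it can be generous. Any cap that is polynomial in $N$ and keeps $A$ feasible gives regret $O(np\log N/N)$. If $\E\log(1+|X|)<\infty$, then $\max_{i\le N}\log(1+|x_i|)=o(N)$ almost surely. In that case Theorem~\ref{thm:cons}(iii) also covers parameter balls of radius $e^{o(N)}$.

\section{Conclusions}\label{sec:concl}

We have shown that the bilevel estimator needs no parameter bound when there are at most two decision variables or the constraints are linear. For arbitrary convex constraints in higher dimension, a subexponential bound is necessary and sufficient. In both regimes the estimator attains the worst-case minimax regret.

The optimality statement refers to the class defined by (A) and (B). We do not claim it for the smaller model in which $\bar\alpha/\bar\beta$ is linear everywhere. Further work could characterize the individual regions that need no bound, or find the sharp rate under heavy-tailed noise.

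\appendix

\section{Covering numbers}

We write $P_N$ for the empirical measure. For a class $\mathcal G$ of functions, $\mathcal N(\epsilon,\mathcal G)$ is the supremum, over probability measures $\mu$, of its $\epsilon$-covering number in $L_2(\mu)$. All classes below have Borel parametrizations by Euclidean sets, so the suprema that occur are universally measurable. We use the following known results.

\begin{itemize}
\item[(T1)] Any $m\ge d$ polynomials of degree at most two in $d$ variables realize at most $(16em/d)^d$ sign vectors in $\{-,0,+\}^m$. This is Warren's bound in the form of \cite[Corollary~2.1]{GJ}.

\item[(T2)] If the functions in $\mathcal G$ take values in an interval of length $\ell$, then \cite[Theorem~9.1]{GKKW}
\[
\mathbb P\Bigl(\sup_{g\in\mathcal G}|P_Ng-Pg|>\epsilon\Bigr)\le8\,\mathcal N(\epsilon/8,\mathcal G)\,e^{-N\epsilon^2/(128\ell^2)}.
\]

\item[(T3)] If the functions in $\mathcal G$ are bounded by one in absolute value, then \cite[Theorem~11.2]{GKKW}
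\[
\mathbb P\bigl(\exists g\in\mathcal G:\ \|g\|_{L_2(P)}>2\|g\|_{L_2(P_N)}+17\rho\bigr)\le3\,\mathcal N(\rho,\mathcal G)\,e^{-N\rho^2}.
\]

\item[(T4)] Let $Z$ be a separable process on a metric space $(V,\delta)$ with covering numbers $\mathcal N_V$. Suppose that $Z(v)-Z(v')$ is centered and sub-Gaussian with parameter $\tau\delta(v,v')$. With probability at least $1-2e^{-t}$ \cite[Theorem~8.1.6]{Ver},
\[
\sup_{v,v'}|Z(v)-Z(v')|\le C\tau\Bigl(\int_0^{\operatorname{diam}V}\!\sqrt{\log\mathcal N_V(\epsilon)}\,d\epsilon+\sqrt t\,\operatorname{diam}V\Bigr).
\]

\item[(T5)] If $K\ge2$ laws have pairwise Kullback--Leibler divergences at most $\kappa$, then every test among them errs with probability at least $1-(\kappa+\log2)/\log K$ under one of them. This is Fano's inequality \cite{Yu}.
\end{itemize}

Given $H\ge1$ polynomials of degree at most two on $\R^n$, a \emph{cell} is the set of all points with a given sign vector. We call $\Psi:\R^n\to\R^k$ \emph{$H$-simple} if $|\Psi|\le1$ and, for some such family, $\Psi$ agrees with an affine map on each cell. Put $\mathcal G_\Psi=\{x\mapsto\Psi(Wx):W\in\R^{n\times p}\}$.

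The next proof combines Dudley's sampling argument \cite{Dudley} with random hyperplane rounding \cite{GW}. The rounding avoids a factor $\log n$.

\begin{prop}\label{prop:simple}
Let $\Psi$ be $H$-simple, let $\mu$ be a probability measure on $\R^p$, and let $0<\epsilon\le1$. Every subset of $\mathcal G_\Psi$ that is $\epsilon$-separated in $L_2(\mu)$ has at most $(eH/\epsilon)^{Cd}$ elements.
\end{prop}

\begin{proof}
For $a,a'$ in the unit ball of $\R^k$, the angle $\vartheta$ between $(a,1)$ and $(a',1)$ satisfies
\[
\sin^2\vartheta=\frac{|a-a'|^2+|a|^2|a'|^2-(a^Ta')^2}{(1+|a|^2)(1+|a'|^2)}\ge\frac{|a-a'|^2}{4}.
\]
Their inner products with a standard Gaussian vector therefore have different signs with probability $\vartheta/\pi\ge|a-a'|/(2\pi)\ge|a-a'|^2/(4\pi)$.

Let $W_1,\dots,W_K$ give $\epsilon$-separated functions. Draw $m=d+\lceil8\pi\epsilon^{-2}\log K\rceil$ independent pairs $(z_l,g_l)$ from $\mu\otimes N(0,I_{k+1})$. To each $W$ attach the signs of
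\begin{equation}\label{eq:signs}
g_l^T(\Psi(Wz_l),1),\qquad l\le m.
\end{equation}
Two given matrices in the list receive the same signs with probability at most $e^{-m\epsilon^2/(4\pi)}\le K^{-2}$. Hence some draw gives $K$ distinct sign vectors. Fix that draw.

The cells containing $Wz_1,\dots,Wz_m$ are determined by the signs of $mH$ polynomials of degree at most two in $W$. Once these cells are fixed, the functions \eqref{eq:signs} are affine in $W$. Applying (T1) twice gives $K\le(16emH/d)^{2d}$.

Put $\kappa=(\log K)/d$. Since $m/d\le26(1+\kappa)/\epsilon^2$, we obtain $\kappa\le2\log(CH/\epsilon^2)+2\log(1+\kappa)$. The inequality $2\log(1+\kappa)\le\kappa/2+2$ now yields $\kappa\le C\log(eH/\epsilon)$.
\end{proof}

A matrix in $\BN(M)$ may give large predictions outside the sample. To handle this, identify $\R^n$ with $\R^n\times\{0\}\subset\R^{n+1}$ and introduce the dummy decision $\partial=(0,\dots,0,1)$.

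\begin{prop}\label{prop:entropy}
Let $Q$ lie in the unit ball, and suppose that $\Lambda$ in \eqref{eq:Lambda} is finite. There is a Borel map $\Psi$ such that:
\begin{itemize}
\item[(i)] $\Psi(u)\in\{\Pi(u),\partial\}$ for all $u$, and $\Psi(u)=\Pi(u)$ whenever $|u|\le M$;
\item[(ii)] for every $\mu$ and $0<\epsilon\le1$, each $\epsilon$-separated subset of $\mathcal G_\Psi$ in $L_2(\mu)$ has at most $(e\Lambda/\epsilon)^{Cd}$ elements.
\end{itemize}
In particular, $\mathcal N(\epsilon,\mathcal G_\Psi)\le(e\Lambda/\epsilon)^{Cd}$.
\end{prop}

\begin{proof}
\emph{Case 1: $n\ge3$ and $\Lambda=M$.} For $|u|\le M$, set $\Psi(u)=\Pi(u)$ and $\Psi_0(u)=u/M$. For $|u|>M$, set both equal to $\partial$. Then $\Psi_0$ is 1-simple, and
\[
|\Psi(u)-\Psi(u')|\le2M|\Psi_0(u)-\Psi_0(u')|,\quad\forall u,u'.
\]
Apply Proposition~\ref{prop:simple} to $\Psi_0$ at scale $\epsilon/(2M)$.

\emph{Case 2: $n=1$, or $n\ge3$ and $\Lambda=F$.} Here $Q$ is a polytope, with $F\le3$ if $n=1$. Take $\Psi=\Pi$. Let $\Pi_1,\dots,\Pi_F$ be the projections onto the affine hulls of the faces. If $\Pi(u)$ lies in the relative interior of face $j$, then $\Pi(u)=\Pi_j(u)$. Thus $\Pi(u)$ is the point nearest to $u$ among those $\Pi_j(u)$ that belong to $Q$.

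Each membership is decided by at most $F$ facet inequalities, which are affine in $u$. Each comparison of distances is decided by a polynomial of degree at most two. So $\Pi$ is $2F^2$-simple, and Proposition~\ref{prop:simple} applies.

\emph{Case 3: $n=2$.} Take $\Psi=\Pi$. Fix a coordinate $k\in\{1,2\}$ and a level $t$, and let $S=\{u:\Pi(u)_k=t\}$. If $S$ is nonempty, then $\{q\in Q:q_k=t\}$ is a segment $[a,a']$, possibly a point. By \eqref{eq:VI}, $\Pi^{-1}(q)=q+N_Q(q)$, where $N_Q(q)$ is the normal cone. A normal vector at a relative interior point of the segment is orthogonal to the segment, so it is normal at all points of the segment. Therefore
\[
S=\bigl(a+N_Q(a)\bigr)\cup\bigl(a'+N_Q(a')\bigr)\cup\Bigl([a,a']+N_Q\bigl(\tfrac{a+a'}{2}\bigr)\Bigr).
\]
The first two sets are translates of closed convex cones in the plane. The third is redundant if $a=a'$, and otherwise it is a segment, a half-strip or a strip. Each is an intersection of at most four half-planes. Hence membership in $S$ is determined by the signs of at most twelve affine functions.

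Collect these functions for both coordinates and all $t\in(\epsilon/6)\mathbb Z\cap[-1,1]$. There are at most $C/\epsilon$ of them, and their cells are convex. On a given cell, each continuous function $\Pi(u)_k-t$ vanishes everywhere or nowhere, so its sign is constant. It follows that each coordinate of $\Pi$ varies by at most $\epsilon/6$ on the cell.

Replacing $\Pi$ on each cell by one of its values gives a $\lceil C/\epsilon\rceil$-simple map $\Psi_0$ with $|\Psi_0-\Pi|\le\epsilon/4$. Matrices that are $\epsilon$-separated through $\Pi$ are $\epsilon/2$-separated through $\Psi_0$. Proposition~\ref{prop:simple} completes the proof.
\end{proof}

We also need a cost for the dummy decision. Write $f(q;y)=y^T\phi(q)$, with $\phi(q)=(-q,|q|^2/2)$. On the unit ball, $\phi$ is $\sqrt2$-Lipschitz and $|\phi|\le\sqrt2$. Set $f(\partial;y)=\max_{q\in Q}f(q;y)$, and define $r(\partial,x)$ by the formula in \eqref{eq:growth}. Since $\partial$ is at distance at least one from $Q$, all $q,q'\in Q\cup\{\partial\}$ satisfy
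\begin{equation}\label{eq:lip}
\begin{gathered}
|f(q;y)|\le2|y|,\qquad0\le r(q,x)\le3|\bar y(x)|,\\
|f(q;y)-f(q';y)|\le3|y|\,|q-q'|.
\end{gathered}
\end{equation}
Replacing $\Pi$ by $\Psi$ can only increase costs, and it leaves the in-sample costs of every $W\in\BN(M)$ unchanged.

\section{Asymptotic consistency}

We first pass from regret to parameters. The argument replaces compactness by monotonicity along rays, which follows from the exchange argument familiar from penalty methods.

\begin{prop}\label{prop:sep}
Assume (A). If $A$ is identifiable, then $\inf\{\Reg(W):\|W-A\|\ge\epsilon\}>0$ for every $\epsilon>0$. If (I) holds, then $A$ is identifiable and
\[
\Reg(W)\ge c_P\min\{1,\|W-A\|^2\},\quad\forall W,
\]
for some $c_P>0$ that depends on $Q$ and on the law of $(X,Y)$.
\end{prop}

\begin{proof}
Define
\[
\Gamma(W)=\E\min\bigl\{1,\ |\Pi(WX)-AX|^2-|\Pi(AX)-AX|^2\bigr\}.
\]
By \eqref{eq:pyth} and identifiability, $\Gamma(W)>0$ for $W\ne A$. By dominated convergence, $\Gamma$ is continuous.

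For $u,v\in\R^n$, the point $q_t=\Pi(u+tv)$ minimizes $|q-u|^2-2tv^Tq$ over $Q$. For $0\le s<t$, optimality of $q_s$ and of $q_t$ gives
\[
2s\,v^T(q_t-q_s)\le|q_t-u|^2-|q_s-u|^2\le2t\,v^T(q_t-q_s).
\]
The outer terms force $v^T(q_t-q_s)\ge0$, so the middle term is nonnegative. Taking $u=AX$ shows that $\Gamma$ is nondecreasing along every ray from $A$. Thus
\[
\inf_{\|W-A\|\ge\epsilon}\Gamma(W)=\min_{\|W-A\|=\epsilon}\Gamma(W)>0.
\]
If $\Reg(W_k)\to0$, then \eqref{eq:growth} and $\bar\beta>0$ give $\Pi(W_kX)\to\Pi(AX)$ in probability. Hence $\Gamma(W_k)\to0$, and so $W_k\to A$. This proves the first claim.

Now assume (I). An interior point of $Q$ is its own only preimage under $\Pi$. Any $W$ satisfying (A) therefore has $(W-A)X=0$ almost surely on $\{AX\in\operatorname{int}Q\}$, which forces $W=A$.

The events
\[
E_k=\{|X|\le k,\ \bar\beta(X)\ge1/k,\ \operatorname{dist}(AX,\R^n\setminus Q)\ge1/k\}
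\]
increase to $\{AX\in\operatorname{int}Q\}$. The kernels of the matrices $\E[XX^T\mathbf 1_{E_k}]$ decrease and have trivial intersection, so one of these matrices is positive definite. For that $k$ and $\|W-A\|<k^{-2}$, we have $WX\in Q$ on $E_k$. Then \eqref{eq:growth} gives
\[
\Reg(W)\ge\frac1{2k}\E\bigl[|(W-A)X|^2\mathbf 1_{E_k}\bigr]\ge c_P\|W-A\|^2.
\]
The first claim covers $\|W-A\|\ge k^{-2}$, after decreasing $c_P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For $\rho\ge1$, replacing $(Q,W,\alpha,\beta)$ by $(Q/\rho,W/\rho,\rho\alpha,\rho^2\beta)$ leaves all costs unchanged. We may thus assume that $Q$ lies in the unit ball.

Fix $\epsilon\in(0,1)$, and choose $T\ge1$ with $\E[|Y|\mathbf 1_{|Y|>T}]\le\epsilon$. Let $\theta>0$ be a constant to be chosen. For each $N$, take $\Psi$ from Proposition~\ref{prop:entropy}, with $M=\infty$ in cases (i) and (ii) and $M=e^{\theta N}$ in case (iii). In every case $\Lambda\le e^{\theta N}$ for large $N$.

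Let $g_W(x,y)=f(\Psi(Wx);y)$ and $\tilde g_W=g_W\mathbf 1_{|y|\le T}$. By \eqref{eq:lip}, Proposition~\ref{prop:entropy} and (T2),
\[
\mathbb P\Bigl(\sup_W|P_N\tilde g_W-P\tilde g_W|>\epsilon\Bigr)
\le8\Bigl(\frac{24eTe^{\theta N}}{\epsilon}\Bigr)^{Cd}\exp\Bigl(-\frac{N\epsilon^2}{2048\,T^2}\Bigr).
\]
Choose $\theta$ with $Cd\theta<\epsilon^2/(2048\,T^2)$, so that these bounds are summable. We also have $|g_W-\tilde g_W|\le2|y|\mathbf 1_{|y|>T}$. The Borel--Cantelli lemma and the strong law then give
\[
\limsup_N\ \sup_W|P_Ng_W-Pg_W|\le5\epsilon\quad\text{almost surely.}
\]

Almost surely, for all large $N$, we have $\hat W_N\in\BN(M)$ and $A\in\mathcal W_N$. For such $N$,
\[
J(\hat W_N)\le Pg_{\hat W_N},\qquad P_Ng_{\hat W_N}=J_N(\hat W_N)\le J_N(A)+\eta_N.
\]
Since $J_N(A)\to J(A)$, we get $\limsup_N\Reg(\hat W_N)\le5\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. Convergence of $\hat W_N$ under identifiability follows from Proposition~\ref{prop:sep}.
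\end{proof}

\section{Finite-sample regret}

Given Proposition~\ref{prop:entropy}, the proof follows the usual localization scheme for least squares \cite{GKKW}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $D=d\log(e\Lambda N/d)$ and $\Reg_N(W)=\frac1N\sum_ir(\Pi(Wx_i),x_i)$.

\emph{Step 1: regret at the observed contexts.} Condition on $x_1,\dots,x_N$. Let $v^*=(q^*(x_i))_{i\le N}$, and let $V$ consist of $v^*$ and the vectors $v(W)=(\Pi(Wx_i))_{i\le N}$ with $W\in\BN(M)$. Use the norm $|v|_N^2=\frac1N\sum_i|v_i|^2$, and set
\[
Z(v)=\frac1N\sum_{i=1}^N(y_i-\bar y(x_i))^T\bigl(\phi(v_i)-\phi(v_i^*)\bigr).
\]
By (A), (B) and \eqref{eq:growth},
\begin{equation}\label{eq:basic}
J_N(W)-J_N(A)=\Reg_N(W)+Z(v(W)),\qquad\Reg_N(W)\ge\tfrac b2|v(W)-v^*|_N^2.
\end{equation}
By (B), the process $Z$ satisfies the hypothesis of (T4) with $\tau=\sigma\sqrt{2/N}$.

Let $s_0=\sqrt{d/N}$ and $s\in[s_0,4]$. By Proposition~\ref{prop:entropy}, the entropy integral of $V_s=\{v\in V:|v-v^*|_N\le s\}$ is at most
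\[
\int_0^{2s}\sqrt{Cd\log(8e\Lambda/\epsilon)}\,d\epsilon\le Cs\sqrt D.
\]
Apply (T4), with $t+2D$ in place of $t$, to each $V_s$ with $s=2^ks_0\le4$, $k\ge0$. There are at most $3+\frac12\log_2(N/d)\le e^{2D}$ such radii. Every $v\in V$ lies in one of these sets with $s\le2|v-v^*|_N+s_0$. Hence, with probability at least $1-2e^{-t}$, all $v\in V$ satisfy
\begin{align*}
|Z(v)|&\le C\sigma\bigl(|v-v^*|_N+s_0\bigr)\sqrt{\frac{D+t}{N}}\\
&\le\frac b4\bigl(|v-v^*|_N^2+s_0^2\bigr)+C\,\frac{\sigma^2}{b}\,\frac{D+t}{N}.
\end{align*}
Insert this in \eqref{eq:basic} and use $bs_0^2\le BD/N$. For all $W\in\BN(M)$,
\begin{equation}\label{eq:step1}
\Reg_N(W)\le2\bigl(J_N(W)-J_N(A)\bigr)+C\Bigl(B+\frac{\sigma^2}{b}\Bigr)\frac{D+t}{N}.
\end{equation}

\emph{Step 2: regret at a new context.} Let $h_W(x)=\sqrt{r(\Psi(Wx),x)/(3B)}$. By \eqref{eq:lip}, we have $0\le h_W\le1$ and
\[
|h_W(x)-h_{W'}(x)|^2\le|\Psi(Wx)-\Psi(W'x)|.
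\]
A $(d/N)$-net of $\mathcal G_\Psi$ thus yields a $\sqrt{d/N}$-net of $\{h_W\}$, of size at most $e^{CD}$. Apply (T3) with $\rho^2=C'(D+t)/N$, for a large enough universal constant $C'$. After squaring, we find that with probability at least $1-3e^{-t}$, all $W\in\BN(M)$ satisfy
\[
\Reg(W)\le3B\,Ph_W^2\le24B\,P_Nh_W^2+CB\rho^2=8\Reg_N(W)+CB\rho^2.
\]
Combining this with \eqref{eq:step1} proves the theorem.
\end{proof}

\section{Lower bounds}

\subsection{A convex set that stores all binary words}

The idea of hiding every binary pattern in one fixed nonlinearity appears in Sontag's networks of infinite Vapnik--Chervonenkis dimension \cite{Sontag}. Here the nonlinearity must be a Euclidean projection, and we need to control the size of the predictor. For $1\le j\le m$, let
\[
G_{m,j}=\bigl\{t:\ |mt-j+\tfrac12|\le\tfrac12(1-\tfrac1m)\bigr\}.
\]
For fixed $m$, these are disjoint subintervals of $[0,1]$ of total length $1-1/m$.

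\begin{prop}\label{prop:body}
There is a compact convex subset $Q_\star$ of the unit ball of $\R^3$, with $0$ in its interior, whose projection $\Pi_\star$ has the following property. For every $m\ge1$ and $\omega\in\{-1,1\}^m$, there is $A_\omega\in\R^{3\times2}$ such that:
\begin{itemize}
\item[(i)] $|A_\omega(1,t)^T|\le e^{8m}$ for all $t\in[0,1]$;
\item[(ii)] the third coordinate of $\Pi_\star(A_\omega(1,t)^T)$ is $\omega_j/2$ for all $t\in G_{m,j}$.
\end{itemize}
\end{prop}

\begin{proof}
Let $h_m=1/(m8^m)$. Divide $[4^{-m},2\cdot4^{-m}]$ into $2^m$ blocks of length $mh_m$, one for each word $\omega\in\{-1,1\}^m$. Let $o_\omega$ be the left endpoint of the block of $\omega$. For $j\le m$, define
\[
t_{\omega,j}=o_\omega+(j-\tfrac12)h_m,\qquad
v_{\omega,j}=\tfrac12\bigl(t_{\omega,j},\ 1-\tfrac12t_{\omega,j}^2,\ \omega_j\bigr).
\]
All nodes $t_{\omega,j}$ lie in $(0,\frac12]$, and $|v_{\omega,j}|^2=\frac14(2+t_{\omega,j}^4/4)<1$. The interval $[4^{-m},2\cdot4^{-m}]$ is at distance at least $4^{-m}/2\ge h_m$ from the intervals used for other word lengths. Hence a node of a word of length $m$ is at distance at least $h_m$ from every other node.

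Let $Q_\star$ be the closed convex hull of the ball $\{|q|\le\frac14\}$ and of all points $v_{\omega,j}$, over words of all lengths. Given $\omega$ of length $m$, put $\lambda=8m/h_m^2=8m^364^m$ and define $A_\omega$ by
\[
A_\omega(1,t)^T=u:=\lambda(\tau,1,0)^T,\qquad\tau=o_\omega+mh_mt.
\]
For $t\in[0,1]$ we have $\tau\in[0,\frac12]$. Using $m^3\le3^m$, we get $|u|\le\sqrt5\lambda/2\le1728^m\le e^{8m}$. This proves (i).

Let $t\in G_{m,j}$ and $v=v_{\omega,j}$. Then $|\tau-t_{\omega,j}|\le\frac12h_m(1-\frac1m)$, while every other node $t'$ has $|\tau-t'|\ge\frac12h_m(1+\frac1m)$. The point $v'$ attached to any node $t'$ satisfies
\[
u^Tv'=\frac\lambda4\bigl(2+\tau^2-(\tau-t')^2\bigr).
\]
Thus $u^T(v-v')\ge\lambda h_m^2/(4m)=2$ whenever $v'\ne v$. The same formula gives $u^Tv\ge7\lambda/16$. For $|q|\le\frac14$ we have $u^Tq\le5\lambda/16$, so $u^T(v-q)\ge\lambda/8\ge2$.

Every generator $q\ne v$ of $Q_\star$ therefore satisfies
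\[
(u-v)^T(q-v)\le-2+|v|\,|q-v|\le0.
\]
The inequality $(u-v)^T(q-v)\le0$ extends to the closed convex hull. By \eqref{eq:VI}, $\Pi_\star(u)=v$, which proves (ii).
\end{proof}

\begin{rem}\label{rem:EB}
The point $v$ is also the unique maximizer of $u^Tq$ over $Q_\star$. Consider linear costs $\pm q_3$ with independent fair signs, and contexts $(1,t)$ with $t$ uniform on $[0,1]$. For fixed $N$, the sampled values of $t$ lie in distinct intervals $G_{m,j}$ with probability tending to one as $m\to\infty$. Some linear predictor then has in-sample cost $-\frac12$ and expected cost $0$. So the bound for arbitrary convex regions at the end of Section~3 of \cite{EB} cannot hold as stated. This does not affect the polyhedral bound of that paper.
\end{rem}

\subsection{Inconsistency}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $Q=Q_\star\times[-1,1]^{n-3}$. Choose $\theta>0$ such that $\mathcal S=\{N:M_N\ge e^{8\theta N}\}$ is infinite. Let $X=(1,U_1,\dots,U_{p-1})$, with independent $U_k$ uniform on $[0,1]$. Let $\beta=1$ and $\alpha=\sigma\zeta e_3$, where $\zeta$ is an independent fair sign, $e_3$ is the third unit vector, and $\sigma=3e^{1/\theta}$. Since $0\in\operatorname{int}Q$, conditions (A) and (I) hold with $A=0$.

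For large $N$, put $m=\lfloor\theta N\rfloor$. Let $S_j$ be the sum of the signs $\zeta_i$ over the observations whose second feature lies in $G_{m,j}$. Let $N_0$ count the observations whose second feature lies in none of these intervals, and set
\[
T_N=\tfrac12\sum_{j=1}^m|S_j|-N_0.
\]
Choose $\omega$ with $\omega_jS_j=|S_j|$. Let $W_N$ have $A_\omega$ as its top left block and zeros elsewhere. Its decisions lie in $Q_\star\times\{0\}$, so they have norm at most one. By Proposition~\ref{prop:body}, $W_N\in\BN(M_N)$ for $N\in\mathcal S$, and
\[
J_N(W_N)\le\tfrac12-\sigma T_N/N.
\]

Each interval $G_{m,j}$ has length $\ell=(1-1/m)/m$, and $|S_j|=1$ when it contains exactly one observation. Hence
\[
\E T_N/N\ge\tfrac12\,m\ell\,(1-\ell)^{N-1}-1/m\longrightarrow\tfrac12e^{-1/\theta}.
\]
Changing one observation changes $T_N$ by at most 2. McDiarmid's inequality gives $\mathbb P(T_N\le\E T_N-N\epsilon)\le e^{-N\epsilon^2/2}$ for every $\epsilon>0$. By the Borel--Cantelli lemma, $\liminf_NT_N/N\ge\frac12e^{-1/\theta}$ almost surely. Every bilevel estimator therefore satisfies
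\[
\limsup_{N\in\mathcal S}J_N(\hat W_N)\le\tfrac12-\tfrac32=-1\quad\text{almost surely.}
\]

On the other hand, $J(W)=\frac12\E|\Pi(WX)|^2\ge0$. The data are bounded, so $J$ and all $J_N$ share a Lipschitz constant. The strong law on a countable dense set then shows that, almost surely, $J_N\to J$ uniformly on bounded sets. It follows that $\|\hat W_N\|\to\infty$ along $\mathcal S$. By Proposition~\ref{prop:sep}, $\liminf_{N\in\mathcal S}\Reg(\hat W_N)>0$. If $M_N=\infty$ for all $N$, then $\mathcal S$ contains every $N$.
\end{proof}

\subsection{Minimax regret}

The next result turns a low-dimensional packing into a lower bound proportional to $np$.

\begin{prop}\label{prop:fano}
Let $p\ge2$ and $1\le k\le\min\{3,n\}$. Let $Q_0$ be a compact convex subset of the unit ball of $\R^k$, with projection $\Pi_0$. Suppose that $z_1,\dots,z_m\in\R^2$ and $K\ge256$ matrices $A_\omega\in\R^{k\times2}$ satisfy $|A_\omega z_j|\le M$ and, for some $\Delta>0$,
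\[
\frac{\Delta}{16}\le\frac1m\sum_{j=1}^m|\Pi_0(A_\omega z_j)-\Pi_0(A_{\omega'}z_j)|^2\le\Delta,\quad\forall\omega\ne\omega'.
\]
Then $\mathfrak M\ge c\min\{\Delta,\ d\log K/N\}$.
\end{prop}

\begin{proof}
Let $n'=\lfloor n/k\rfloor$, $p'=\lfloor p/2\rfloor$ and $s=n'p'\ge d/18$. Take $Q=(n')^{-1/2}Q_0^{n'}\times\{0\}$, which lies in the unit ball of $\R^n$. Put $\theta=\min\{1,\ s\log K/(8N\Delta)\}$.

With probability $1-\theta$, let $X=0$. Otherwise, choose uniformly one of $p'$ disjoint pairs of coordinates, place a uniformly chosen $z_j$ there, and set the other coordinates to zero.

For an $n'\times p'$ array $(\omega_{il})$ of indices, let $A$ have blocks $(n')^{-1/2}A_{\omega_{il}}$, padded with zeros. Then $|AX|\le M$. Let $\beta=1$ and $\alpha=\Pi(AX)+\xi$, with $\xi$ an independent standard Gaussian vector. This law belongs to $\mathcal P(Q,M)$, and under it
\[
\Reg(q)=\tfrac12\E|q(X)-\Pi(AX)|^2.
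\]

At most $2^sK^{s/2}$ arrays differ from a given one in fewer than $s/2$ entries. Greedy selection thus gives a family $\mathcal C$ of at least $(\sqrt K/2)^s\ge K^{s/4}\ge4$ arrays, any two of which differ in at least $s/2$ entries.

The projection onto $Q$ acts block by block. When $z_j$ is placed in pair $l$, block $i$ of $\Pi(AX)$ is $(n')^{-1/2}\Pi_0(A_{\omega_{il}}z_j)$. So the squared $L_2$ distance between the optimal rules of two members of $\mathcal C$ lies in $[\theta\Delta/32,\ \theta\Delta]$. The divergence between their sample laws is at most
\[
N\theta\Delta/2\le(s\log K)/16\le\tfrac14\log|\mathcal C|.
\]

Given any rule $\hat q$, select the member of $\mathcal C$ whose optimal rule is nearest to it in $L_2$. By (T5), this test errs with probability at least $1/4$ under some member. When it errs, the triangle inequality gives $\Reg(\hat q)\ge\theta\Delta/256$. Hence $\mathfrak M\ge\theta\Delta/1024$.
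\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Under any law in $\mathcal P(Q,M)$, we have $A\in\BN(M)$ almost surely. If $n\le2$ or $M<\infty$, integrating the tail bound of Theorem~\ref{thm:upper} gives $\E\Reg(\hat W_N)\le C(d/N)\log(e\Lambda N/d)$. In all cases, \eqref{eq:lip} bounds the regret by 6.

\emph{Lower bound for every $n$.} We use predictors that single out one point of a circle. Similar packings appear in \cite{MN} for half-spaces and in \cite{Liang} for ReLU units. Let $T=N/d$ and $K=m=\lceil256\,T^{1/6}\rceil$. Take $k=1$, $Q_0=[\frac12,1]$ and, for $j,\omega\in\{1,\dots,K\}$,
\[
z_j=\Bigl(\cos\frac{2\pi j}{K},\ \sin\frac{2\pi j}{K}\Bigr)^T,\qquad
A_\omega=\frac{z_\omega^T}{2\cos(2\pi/K)}.
\]
Then $|A_\omega z_j|\le1\le M$. For $j\ne\omega$ we have $\Pi_0(A_\omega z_j)=\frac12$. For $j=\omega$ we have $\Pi_0(A_\omega z_j)=\frac12+h$, where
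\[
h=\tfrac12\bigl(\sec(2\pi/K)-1\bigr)\ge\pi^2/K^2.
\]
Proposition~\ref{prop:fano} applies with $\Delta=2h^2/K\ge cT^{-5/6}\ge c\log(eT)/T$. Since $\log K\ge\frac16\log(eT)$, it gives
\begin{equation}\label{eq:low1}
\mathfrak M\ge c\,\frac dN\log\frac{eN}{d}.
\end{equation}
This settles the case $n\le2$, and also the case $n\ge3$ with $M<e^{384}$.

\emph{Lower bound for $n\ge3$ and $M\ge e^{384}$.} Let $m=\lfloor(\log M)/8\rfloor$ if $M<\infty$, and $m=48N$ otherwise. In both cases $m\ge48$. Take $k=3$, $Q_0=Q_\star$ and $z_j=(1,(j-\frac12)/m)^T$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{-1,1\}^m$. Hence there are $K\ge e^{m/8}\ge256$ words at pairwise distance at least $m/4$. By Proposition~\ref{prop:body}, their matrices satisfy $|A_\omega z_j|\le M$, and the mean squared distances in Proposition~\ref{prop:fano} lie in $[\frac14,4]$. Taking $\Delta=4$ gives
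\begin{equation}\label{eq:low2}
\mathfrak M\ge c\min\Bigl\{1,\ \frac dN\log M\Bigr\}.
\end{equation}
Averaging \eqref{eq:low1} and \eqref{eq:low2} completes the proof.
\end{proof}

\end{document}
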